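\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{aspt}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\gA}{\mathcal A}
\newcommand{\gS}{\mathcal S}
\newcommand{\gO}{\mathcal O}
\newcommand{\gN}{\mathcal N}
\newcommand{\nA}{|\mathcal A|}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vm}{V_{\max}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\err}[1]{\mathcal E_{\mathrm{#1}}}

\title{Regret of POMDP Learning with Particle Filters:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PF-MCTQ controls an unknown partially observable system by combining maximum likelihood, a particle filter and Monte Carlo tree search. Tan and Xu state a four-term regret bound for it under a Doeblin condition and bounded observation densities. That theorem cannot be proved at full strength, because it is false as stated. One example refutes its $T^{3/4}$ statistical term for every algorithm, and another refutes its particle term even with a known model. We give a short, self-contained proof of a corrected bound for the same algorithm under the same conditions on the dynamics. The bound contains two explicit coefficients, for coverage and for likelihood ratios. When the first grows linearly with the window length and the second is bounded, we recover all four claimed rates and improve the rate for $J$ particles to $J^{-1/2}$. This covers finite revealing models with positive transitions. In general we obtain slower polynomial rates, and the examples show that the slowdown is unavoidable.
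\end{abstract}

\section{Introduction}

An agent in an unknown partially observable Markov decision process (POMDP) has to estimate a model, track a hidden state and plan. Each task has a standard approximate solution: maximum likelihood~\cite{liu22,liu23}, particle filtering~\cite{dmg}, and sampled lookahead~\cite{kmn} with QMDP values at the leaves~\cite{lck}. The three are harder to analyze together than apart. The filter runs on a wrong and changing model, and its sampling noise affects the actions that generate its later inputs.

Tan and Xu~\cite{tx} combine these components in the algorithm PF-MCTQ. Their main theorem bounds its regret by a statistical term of order $T^{3/4}$ and three computational terms. The proof uses recursively defined function classes, a time-uniform Feynman--Kac estimate, a bounded-differences analysis of the search tree, and a transfer of likelihood bounds between policies. We know of no other proof. We ask:
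\begin{center}
\textit{Which regret guarantee does PF-MCTQ satisfy, and how little is needed to prove it?}
\end{center}

\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{Two counterexamples.} Theorem~1 of~\cite{tx} is false. Its statistical and particle terms fail for separate reasons (Propositions~\ref{prop:lock} and~\ref{prop:word}). What we prove is therefore a corrected statement.
\item \textbf{A corrected guarantee.} Theorem~\ref{thm:main} gives polynomial rates with no further condition on the dynamics. It gives the claimed rates, or better, under two additional hypotheses, neither of which can be dropped.
\item \textbf{A short proof.} We compare the agent with the optimal controller on one window of recent rounds. Besides dynamic programming, we use only textbook concentration and divergence inequalities. No lemma of~\cite{tx} and no theorem on particle filters or maximum likelihood is invoked.
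\end{enumerate}

Sections~\ref{sec:problem} and~\ref{sec:alg} fix the setting and the algorithm, and Section~\ref{sec:analysis} states the results. Appendix~\ref{app:related} credits the ideas we borrow, and Appendix~\ref{app:proofs} contains the proofs.

\section{Problem Formulation}\label{sec:problem}

\paragraph{Models.}
The spaces $\gS$ of states and $\gO$ of observations are standard Borel, and the action set $\gA$ is finite. In model $\theta\in\Theta$,
\[
S_1\sim b_0,\quad S_{t+1}\sim P_\theta(\cdot\mid S_t,A_t),\quad
O_{t+1}\sim Z_\theta(\cdot\mid S_{t+1}),\quad R_t=r(S_t,A_t)\in[0,\Rm].
\]
The true model is $\theta^\star\in\Theta$, abbreviated to $\star$ in indices. The discount is $\gamma\in(0,1)$, and $\Vm=\Rm/(1-\gamma)$. A \emph{policy} acts on past actions and observations, possibly using private randomness and memory. The policy $\unif$ draws actions uniformly. Total variation takes values in $[0,1]$, and $C$ is a universal constant that may change between occurrences.

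\paragraph{Beliefs and values.}
Let $\tau_\theta(b,a,o)$ be the Bayes update of a belief $b$, and put $b_1=b_0$ and $b_{t+1}=\tau_\star(b_t,A_t,O_{t+1})$. A \emph{window} of length $m$ is a sequence $w=(o_0,a_0,\dots,a_{m-1},o_m)$. We write $p_\theta(w\mid s)$ for the density of its observations given its actions, when $o_0$ is emitted by state $s$. If that state has prior $\mu$, the posterior of the final state is $\Phi^\theta_w\mu$.

Let $V_\theta(b)$ and $Q_\theta(b)=(Q_\theta(b,a))_{a\in\gA}$ be the optimal values of the belief MDP. Let $V^S_\theta,Q^S_\theta$ be those of the fully observed MDP. The depth-$d$ lookahead values are $V_{\theta,d}=\max_aQ_{\theta,d}(\cdot,a)$, where
\[
Q_{\theta,0}(b,a)=b\bigl(Q_\theta^S(\cdot,a)\bigr),\qquad
Q_{\theta,d}(b,a)=r(b,a)+\gamma\,\E_\theta V_{\theta,d-1}\bigl(\tau_\theta(b,a,O)\bigr).
\]
Here $b(f)=\int f\,db$ and $r(b,a)=b(r(\cdot,a))$. Each of these value functions of $b$ is a supremum, over policies, of maps $b\mapsto b(f)$ with $0\le f\le\Vm$. Each is therefore $\Vm$-Lipschitz in total variation. The QMDP gap is $\Xi_\theta=\sup_b[b(V^S_\theta)-V_{\theta,0}(b)]$.

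\section{The PF-MCTQ Algorithm}\label{sec:alg}

We recall the algorithm of~\cite{tx}. Epoch $k$ consists of the rounds in $[t_k,2t_k)$, where $t_k=2^{k-1}$, and $k(t)$ is the epoch of round $t$.

\paragraph{Learning.}
At round $t_k$ the agent selects a model $\bar\theta_k$ whose log-likelihood is within $\beta$ of the maximum. The data are all past observations and rewards.

\paragraph{Filtering.}
The agent keeps $J$ particles, with empirical measure $b^J_t$. In each round it moves them independently by $P_{\bar\theta_k}$, weights them by $Z_{\bar\theta_k}(O_{t+1}\mid\cdot)$, and resamples multinomially. Particles are carried over between epochs.

\paragraph{Planning.}
For each root action the agent simulates $N$ independent paths of depth $d$ from $b^J_t$ in model $\bar\theta_k$, with uniform actions below the root. Paths are grouped into a tree by their actions and by which of $M$ bins their observations fall in. A leaf averages $Q^S_{\bar\theta_k}(\cdot,a)$ over the states reaching it and maximizes over $a$. At any other node, $\widehat Q(a)$ is the average of $r+\gamma\widehat V(\text{child})$ over the paths choosing $a$, and $\widehat V=\max_a\widehat Q(a)$. We give unvisited actions the value $0$, which does not affect this maximum. For $d=0$ the planner returns $Q_{\bar\theta_k,0}(b^J_t)$.

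The agent plays a uniform action with probability $\rho_k=\min\{1,\eta/\sqrt{t_k}\}$, and otherwise maximizes $\widehat Q$ at the root. Note that \emph{all actions in rounds $t\le\eta^2$ are uniform}.

\section{Error Analysis and Regret Guarantee}\label{sec:analysis}

Let $\pi_t$ be the controller of round $t$, continued from its current particles with its model and exploration rate frozen. Let $V^{\pi_t}_\star(b)$ be its true discounted value when the hidden state has law $b$. The regret is
\[
\Reg_T=\E\sum_{t=1}^T\bigl[V_\star(b_t)-V_\star^{\pi_t}(b_t)\bigr].
\]

\subsection{Assumptions and main result}

\begin{aspt}[\cite{tx}, Assumption 1]\label{aspt}
There are a probability measure $\nu$ and constants $\eps,g_{\min},g_{\max}>0$ such that $P_\theta(\cdot\mid s,a)\ge\eps\nu$ and $g_{\min}\le Z_\theta(o\mid s)\le g_{\max}$ for all $\theta,s,a,o$. We put $G=g_{\max}/g_{\min}$.
\end{aspt}

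\paragraph{Conventions.}
Some definitions in~\cite{tx} admit several readings. As in its Bayes recursion and its proofs, our $b_t$ does not condition on rewards, $\pi_t$ is frozen, and $Q^S_\theta$ is computed exactly. We read its likelihood covering number as a bracketing number, a single-trajectory version of the notion in~\cite{liu23}. Let $p_\theta(y\mid h,a)$ be the density, with respect to a common measure, of $y=(R_t,O_{t+1})$ given the history and the action. (After an outcome of likelihood zero, a model restarts from $\nu$.) Then $\gN$ is the least size of a set of conditional probability densities $q(y\mid h,a)$ such that every $\theta$ satisfies $p_\theta\le(1+1/T)q$ for some $q$ in the set. In particular $\gN\le|\Theta|$. Put $\beta_T=\beta+\log(\gN T/\delta)$ for a fixed $\delta\in(0,1)$. The counterexamples do not depend on these readings.

\paragraph{The claimed bound.}
Take $\eta\asymp T^{1/4}(\beta_T/\log T)^{1/4}$, sufficiently fine bins and sufficiently large $N$. Theorem~1 of~\cite{tx} asserts that Assumption~\ref{aspt} implies
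\begin{equation}\label{eq:claim}
\Reg_T\le\widetilde O\Bigl(\frac{C_{\rm est}\Rm T^{3/4}}{(1-\gamma)^{3/2}}\Bigr)
+\frac{\Rm T}{(1-\gamma)^2}\Bigl(\frac{C_{\rm pf}}{J^{1/(2\kappa)}}+\frac{C_{\rm mc}}{\sqrt N}\Bigr)
+\frac{2\gamma^{d+1}}{(1-\gamma)^2}\sum_{t\le T}\Xi_{\bar\theta_{k(t)}}.
\end{equation}
Here $\kappa=\max\{1,\log(2G^2)/\log(1/\gamma)\}$, the constant $C_{\rm est}$ is polynomial in $\nA$, $G$, $1/\eps$, $\log(1/\gamma)$, $\log\gN$ and $\beta$, and
\[
C_{\rm pf}=\widetilde O\bigl(\Vm^2G\eps^{-3}(\log J)^{3/2}\sqrt{\log(\gN\nA)}\bigr),\qquad
C_{\rm mc}=O\bigl(d\gamma^d\nA^{(d+3)/2}M^{d/2}\bigr).
\]

\paragraph{Two missing coefficients.}
Under uniform actions, the hidden chain of $\theta$ has a unique stationary law $\lambda_\theta$, and $\lambda_\theta\ge\eps\nu$. Run a policy $\pi$ in model $\theta$ from $\lambda_\theta$, and in the true model from $\lambda_\star$. Let $\Delta^\pi_n(\theta)$ be the total variation distance between the two laws of $(O_i,A_i,R_i)_{0\le i<n}$. Define $\Gamma_n,D_n\ge1$ as the least constants such that
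\[
\Delta_n^\pi(\theta)\le\Gamma_n\,\Delta_n^\unif(\theta),\qquad
p_\theta(w\mid s)\le D_n\,p_\theta(w\mid s')
\]
for all $\theta,\pi,s,s'$ and all windows $w$ with at most $n$ observations. Action probabilities factor out of trajectory densities, and each observation density varies by a factor of at most $G$. So we always have
\begin{equation}\label{eq:trivial}
\Gamma_n\le\nA^n,\qquad D_n\le G^n.
\end{equation}
Finally, put $\zeta=\max\{2/\eps,1/(1-\gamma)\}$. Let $\omega$ be the supremum of $|Z_\theta(o\mid s)/Z_\theta(o'\mid s)-1|$ over $\theta$, $s$ and pairs $o,o'$ in a common bin.

\begin{thm}[Corrected regret bound]\label{thm:main}
Under Assumption~\ref{aspt}, for all $T,J\ge2$, $N\ge1$, $d\ge0$, $\eta>0$ and every integer $n\ge1$,
\begin{align*}
\Reg_T\le{}&\frac{C\Rm}{(1-\gamma)^2}\Bigl[\eta\sqrt T+n\log T+T\bigl(\err{tail}+\err{est}+\err{pf}+\err{mc}\bigr)\Bigr]\\
&+\frac{\gamma^{d+1}}{(1-\gamma)^2}\,\E\sum_{t\le T}\Xi_{\bar\theta_{k(t)}},
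\end{align*}
where
\begin{align*}
\err{tail}&=\eps^{-3/2}e^{-n/\zeta},&
\err{est}&=\frac{\Gamma_{3n}}{\eps\eta}\sqrt{(n+\eps^{-1}\log T)\,\beta_T},\\
\err{pf}&=D_{2n}^2\sqrt{\frac{n^3\log(2\nA)}J},&
\err{mc}&=\sqrt{\frac{d\log(2\nA)}N}\sum_{\ell=0}^d\bigl(\gamma\sqrt{\nA M}\bigr)^\ell+\omega\sum_{\ell=1}^d\gamma^\ell.
\end{align*}
\end{thm}

The algorithm does not use $n$, so we may optimize over it.

\begin{cor}[Rates]\label{cor}
Under Assumption~\ref{aspt}, with $\eta\asymp T^{1/4}(\beta_T/\log T)^{1/4}$,
\[
\Reg_T\le\frac{C\Rm}{(1-\gamma)^2}\Bigl[\widetilde O\bigl(K_1T^{1-\alpha}\bigr)+\frac{K_2T(\log J)^{3/2}}{J^{\alpha'}}+T\err{mc}\Bigr]
+\frac{\gamma^{d+1}}{(1-\gamma)^2}\,\E\sum_{t\le T}\Xi_{\bar\theta_{k(t)}}.
\]
Here $\widetilde O$ hides powers of $\log T$, $K_1=\Gamma\zeta^{3/2}\eps^{-1}\beta_T^{1/4}$ and $K_2=D^2\zeta^{3/2}\sqrt{\log(2\nA)}$, with the following parameters.
\begin{enumerate}
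\item[(a)] If $\Gamma_n\le\Gamma n$ and $D_n\le D$ for all $n$, then $\alpha=1/4$ and $\alpha'=1/2$.
\item[(b)] With no further hypothesis, one may take $\Gamma=\nA^3$, $D=G^2$, $\alpha=(4+12\zeta\log\nA)^{-1}$ and $\alpha'=(2+8\zeta\log G)^{-1}$.
\end{enumerate}
\end{cor}

\textbf{Reading the bound.}
Case (a) has the $T^{3/4}$ rate of~\eqref{eq:claim}, the particle rate $J^{-1/2}$ in place of $J^{-1/(2\kappa)}$, and half the structural term. It needs no lower bound on $N$. When $\gamma\sqrt{\nA M}\ge2$, the coefficient of $N^{-1/2}$ in $\err{mc}$ is within the order claimed for $C_{\rm mc}$. The bins prescribed in~\cite{tx} give $\Vm\omega\sum_{\ell\ge1}\gamma^\ell\le N^{-1/2}$. Our first two terms carry larger powers of $1/(1-\gamma)$ than those displayed in~\eqref{eq:claim}.

\textbf{Technical challenges.}
First, particles are inherited from earlier models. We deal with this by starting the analysis at a recent reset of the hidden chain. Second, data need not identify hidden states. We therefore compare two models only through their action values, and never through their beliefs. Third, actions depend on particles, so conditioning on the actions changes the law of the particle system. We switch to uniform actions instead, which costs only a constant factor in a high moment.

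\subsection{Understanding the two coefficients}

The first example below has $D_n=1$ and the second has $\Gamma_n=1$. Thus neither hypothesis of Corollary~\ref{cor}(a) suffices alone. In both examples $\Rm=1$ and $0<\eps\le1/100$.

\begin{prop}[The statistical term fails]\label{prop:lock}
For every $T\ge2$ there is a class satisfying Assumption~\ref{aspt} with $\nA=3$, $|\gO|=G=1$, $\gamma=1-\eps$ and $|\Theta|\le2T^2$, on which every algorithm has $\Reg_T\ge\frac12T^{1-6\eps}-2\eps^{-2}$ for some $\theta^\star$.
\end{prop}

Take $\eps=1/100$ and $\beta=0$. Choose $d$, and then $N$ and $J$, so large that the computational terms of~\eqref{eq:claim} total at most $1$. Since $\log\gN=O(\log T)$, the claimed bound is $\widetilde O(T^{3/4})$. The regret is $\Omega(T^{0.94})$.

\begin{prop}[The particle term fails]\label{prop:word}
Let $J$ be sufficiently large and $L=\lceil2\log_2J\rceil$. For all $T>L$, $d<L$, $N$ and $\eta$, there is a known finite model ($|\Theta|=1$) satisfying Assumption~\ref{aspt} with $\nA=|\gO|=2$, $G=(1-\eps)/\eps$ and $\gamma=1/2$, on which PF-MCTQ has $\Reg_T\ge\frac\eps4(T-L)J^{-6\eps}$.
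\end{prop}

Take $\eps=10^{-3}$, so that $\kappa<21$. With $T=J$, $d=L-1$, $\beta=0$ and $N$ large, the claimed bound is $\widetilde O(J^{1-1/42})$. The regret is $\Omega(J^{0.994})$.

These failures match two steps of~\cite{tx}. Its coverage lemma (Appendix~D.4, Step~2) treats state distributions under different policies as comparable. Its filter analysis (Appendix~D.3) applies a result of~\cite{klsv} that needs transition densities bounded on both sides. A Doeblin lower bound supplies neither property. Both hypotheses of Corollary~\ref{cor}(a) do hold in a standard class of models.

\begin{prop}[Revealing models]\label{prop:rev}
Let Assumption~\ref{aspt} hold.
\begin{enumerate}
\item[(i)] If $P_\theta(\cdot\mid s,a)\le\Lambda\nu$ for all $\theta,s,a$, then $D_n\le G\Lambda/\eps$.
\item[(ii)] Suppose $\gS,\gO$ are finite, $\nu$ is uniform, and each matrix $Z_\theta\in\mathbb R^{\gO\times\gS}$ has a left inverse of $\ell_1\to\ell_1$ norm at most $K$. Then $D_n\le G|\gS|/\eps$ and $\Gamma_n\le3nK^3\nA^2|\gS|/\eps$.
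\end{enumerate}
\end{prop}

\section{Discussion}

A Doeblin condition makes windows of logarithmic length sufficient for control. It does not prevent exploration or filtering within a window from costing an exponential in that length. The coefficients $\Gamma_n$ and $D_n$ measure these two costs. In the settings of Propositions~\ref{prop:lock} and~\ref{prop:word}, Corollary~\ref{cor}(b) gives $\alpha\asymp\eps$ and $\alpha'\asymp\eps/\log(1/\eps)$ respectively, while neither exponent can exceed $6\eps$.

\textbf{Limitations.}
The upper bound uses brackets, which ask more than plain $\ell_1$ balls when $\Theta$ is infinite. We have not optimized the powers of $1/\eps$ and $1/(1-\gamma)$, and we do not claim that $T^{3/4}$ is optimal in case (a).

\appendix

\section{Further Related Work}\label{app:related}

\paragraph{Planning.}
The algorithm, the four sources of error and the gap $\Xi_\theta$ come from~\cite{tx}. Lemma~\ref{lem:struct} is their argument with the sign retained. Lemma~\ref{lem:mc} is an induction in the style of sparse sampling~\cite{kmn}; see~\cite{ki} for adaptive tree search with a known model. The final summation is the performance difference identity~\cite{kl}.

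\paragraph{Filtering.}
The entropy contraction in Lemma~\ref{lem:forget} is due to Boyen and Koller~\cite{bk}, and is reviewed under a Doeblin condition in~\cite[Appendix~C.1]{pt}. We combine it with a reset to allow singular priors. The telescoping in Lemma~\ref{lem:pf} is classical, as is the idea of combining finite-horizon particle bounds with forgetting~\cite{dmg,vh}. Proposition~\ref{prop:word} is a sequential form of the high-dimensional collapse studied in~\cite{bbl}.

\paragraph{Learning.}
Kara and Y\"uksel~\cite{ky} reduce control to finite windows through filter stability. Jordan and Kamgarpour~\cite{jk} learn window policies in tabular models from one uniformly explored trajectory, also with a mixing-dependent exponent. Their algorithm uses no particles. Lemma~\ref{lem:mle} applies the square-root likelihood argument~\cite{ws,liu23} to blocks. Proposition~\ref{prop:lock} adds resets to the familiar combination lock~\cite{kal}. Proposition~\ref{prop:rev}(ii) uses observable operators as in~\cite{hkz,liu22}.

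\section{Detailed Error Analysis and Proofs}\label{app:proofs}

Write $P_\theta=\eps\nu+(1-\eps)\widetilde P_\theta$ for a Markov kernel $\widetilde P_\theta$. In each transition, an independent coin of bias $\eps$ then decides whether the state \emph{resets} to a fresh draw from $\nu$. We use the moment form of Hoeffding's inequality: for independent $X_i$ with $|X_i|\le c$ and for $p\ge1$,
\begin{equation}\label{eq:hoeff}
\Bigl\|\frac1k\sum_{i=1}^k(X_i-\E X_i)\Bigr\|_p\le Cc\sqrt{p/k}.
\end{equation}

\subsection{Structural and Planning Error}

\begin{lem}[QMDP bias]\label{lem:struct}
$0\le Q_{\theta,d}-Q_\theta\le\gamma^{d+1}\Xi_\theta/(1-\gamma)$.
\end{lem}

\begin{proof}
Put $U(b)=b(V_\theta^S)$. By linearity, $Q_{\theta,0}(b,a)=r(b,a)+\gamma\E_\theta U(\tau_\theta(b,a,O))$. Also $V_\theta\le U\le V_{\theta,0}+\Xi_\theta$, the first inequality because seeing the state cannot hurt. Hence
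\[
0\le Q_{\theta,0}-Q_\theta\le\gamma\bigl(\Xi_\theta+\|Q_{\theta,0}-Q_\theta\|_\infty\bigr),
\]
which gives the case $d=0$. Each further Bellman step is monotone and contracts by $\gamma$.
\end{proof}

\begin{lem}[Tree search]\label{lem:mc}
Run in model $\theta$ from any belief $b$, the planner satisfies $\E\|\widehat Q-Q_{\theta,d}(b)\|_\infty\le C\Vm\err{mc}$.
\end{lem}

\begin{proof}
The error is zero for $d=0$. For $d\ge1$, put $p=2d\log(2\nA)$ and $c=C\Vm\sqrt p$. We first measure errors against the lookahead values $Q'_\ell,V'_\ell$ of the POMDP that observes only bins. Feed a node of height $\ell$ with $k$ independent states from a belief. Let $x_\ell$ be the supremum, over $k$ and the belief, of $\sqrt k\,\|\widehat V-V'_\ell\|_p$. Define $y_\ell$ likewise for $\widehat Q(a)$, when all $k$ paths use an arbitrary action $a$. A maximum over actions costs a factor $\nA^{1/p}$ in $L^p$, so~\eqref{eq:hoeff} gives $x_0\le\nA^{1/p}c$. We claim that for $\ell\ge1$,
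\begin{equation}\label{eq:rec}
y_\ell\le c+\gamma\sqrt M\,x_{\ell-1},\qquad x_\ell\le\nA^{1/p}\sqrt{\nA}\,(y_\ell+c).
\end{equation}

For the first inequality, replace each child estimate by its exact value. The resulting average has error at most $c/\sqrt k$ by~\eqref{eq:hoeff}. Given the bins of all paths, the $k_o$ states entering child $o$ are independent draws from its posterior. The replacement therefore costs at most $\gamma x_{\ell-1}\sum_o\sqrt{k_o}/k\le\gamma x_{\ell-1}\sqrt{M/k}$ in $L^p$.

For the second, the number $k_a$ of paths choosing $a$ is binomial, and the choices are independent of the states. Put $W=(\sqrt{k/\nA}-\sqrt{k_a})_+$. The lower Chernoff bound gives $\Pr(W\ge u)\le e^{-u^2/2}$, so $\Vm\|W\|_p\le c$. The error $X$ of $\widehat Q(a)$ satisfies $|X|\le\Vm$, and hence
\[
\sqrt k\,|X|\le\sqrt{\nA}\bigl(\sqrt{k_a}\,|X|+\Vm W\bigr).
\]
Taking $L^p$ norms and maximizing over $a$ proves~\eqref{eq:rec}. Since $\nA^{(d+1)/p}\le e$, iterating~\eqref{eq:rec} gives
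\[
\E\|\widehat Q-Q'_d(b)\|_\infty\le\frac{2ec}{\sqrt N}\sum_{\ell=0}^d\bigl(\gamma\sqrt{\nA M}\bigr)^\ell.
\]

Two observations in one bin give posteriors whose density ratio is at least $(1+\omega)^{-2}\ge1-2\omega$. The binned posterior is an average of these, so it is within $2\omega$ of each in total variation. By the Lipschitz property, $\|Q'_\ell-Q_{\theta,\ell}\|_\infty\le\gamma(\|Q'_{\ell-1}-Q_{\theta,\ell-1}\|_\infty+2\omega\Vm)$. As $Q'_0=Q_{\theta,0}$, this gives the remaining term.
\end{proof}

\subsection{Particle Filter Stability}

\begin{lem}[Forgetting]\label{lem:forget}
Let $w$ be a window of length $m$ generated by model $\theta$, from any initial law and under any policy. For all priors $\mu,\mu'$,
\[
\E\|\Phi_w^\theta\mu-\Phi_w^\theta\mu'\|_\TV\le F_m:=5\eps^{-1/2}e^{-\eps m/2}.
\]
\end{lem}

\begin{proof}
Suppose first that the true initial law is $\nu$ and that $\mu\ge\eps\nu$. Follow the relative entropy of the filter started at $\nu$ with respect to the filter started at $\mu$. Initially it is at most $\log(1/\eps)\le1/(2\eps)$. By the chain rule, conditioning on an observation does not increase its expectation. By convexity and data processing, applying $\eps\nu+(1-\eps)\widetilde P_\theta$ multiplies it by at most $1-\eps$, whatever the action. Pinsker's inequality gives
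\begin{equation}\label{eq:bk}
\E\|\Phi_w^\theta\nu-\Phi_w^\theta\mu\|_\TV\le\tfrac12\sqrt{(1-\eps)^m/\eps}.
\end{equation}
In general, condition on the first reset occurring at step $j\in\{1,\dots,m\}$, and on everything before it. The state at step $j$ has law $\nu$, and the predictions of both filters for that state dominate $\eps\nu$. Use~\eqref{eq:bk} to compare each filter with the one restarted from $\nu$ at step $j$. The expected distance is at most
\[
(1-\eps)^m+\sum_{j=1}^m\eps(1-\eps)^{j-1}\sqrt{(1-\eps)^{m-j}/\eps}\le F_m,
\]
where we summed the geometric series using $1-\sqrt{1-\eps}\ge\eps/2$.
\end{proof}

\begin{lem}[Particles on one window]\label{lem:pf}
Fix $J$ particles and an action, and let $\mu$ be the resulting predicted law under $P_\theta$. Run the particle filter of $\theta$ along the next window $w$, of length $m<2n$, and call its output $\hat b$. The observations come from the true model, and the actions may depend on the particles. Then
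\[
\E\|Q_\theta(\hat b)-Q_\theta(\Phi_w^\theta\mu)\|_\infty\le C\Vm(\gamma^n+\err{pf}).
\]
\end{lem}

\begin{proof}
Put $p=2n\log(2\nA)$, $D=D_{2n}$ and $b=\Phi^\theta_w\mu$. Consider a run with at most $2n$ actions, chosen by any rule. Its law has density at most $\nA^{2n}$ with respect to the run with uniform actions. So every function $X\ge0$ of the run satisfies
\begin{equation}\label{eq:cm}
\E X\le\bigl(\nA^{2n}\,\E^\unif X^p\bigr)^{1/p}\le e\,\bigl(\E^\unif X^p\bigr)^{1/p}.
\end{equation}
The likelihood ratio bound $D$ also holds for a window preceded by an action, since that only averages $p_\theta(w\mid\cdot)$.

\emph{Step 1: A fixed window and a fixed function $0\le f\le1$.}
The particle filter performs exact filter operations and at most $4n$ sampling steps. Each sampling step replaces a measure $\xi$ by the empirical measure $\hat\xi$ of $J$ conditionally independent points whose laws average to $\xi$. Filtering exactly from there on would give $f$ the mean $\Psi(\xi)=\xi(\ell\bar f)/\xi(\ell)$. Here $\ell(s)$ is the likelihood of the rest of the window, and $\bar f(s)\in[0,1]$ is the final posterior mean of $f$ starting from $s$. Now
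\[
\Psi(\hat\xi)-\Psi(\xi)=\frac{(\hat\xi-\xi)\bigl(\ell\,(\bar f-\Psi(\xi))\bigr)}{\hat\xi(\ell)},
\qquad \sup\ell\le D\inf\ell.
\]
By~\eqref{eq:hoeff}, this has $L^p$ norm at most $CD\sqrt{p/J}$. These differences telescope to $\hat b(f)-b(f)$, so
\begin{equation}\label{eq:lin}
\|\hat b(f)-b(f)\|_p\le CnD\sqrt{p/J}.
\end{equation}

\emph{Step 2: Values, for the same fixed window.}
For $h<n$, consider a continuation $v=(a'_0,o'_1,\dots,o'_h,a'_h)$. Let $\ell_v(s)$ be its likelihood from state $s$, and let $r_v(s)$ be the mean of its last reward given $s$ and $v$. Put $f_v=\ell_vr_v/b(\ell_v)$, so that $0\le f_v\le D\Rm$. Under a policy $\pi$, the mean reward at step $h$ from any belief $\xi$ equals $\E^\pi_v[\xi(f_v)]$, where $v$ is generated by $\theta$ and $\pi$ from $b$. Truncate after $n$ rewards and apply~\eqref{eq:cm} to $v$. The bound no longer depends on $\pi$, so
\[
\|Q_\theta(\hat b)-Q_\theta(b)\|_\infty\le\gamma^n\Vm+e\sum_{h<n}\gamma^h\bigl(\E_v^\unif|\hat b(f_v)-b(f_v)|^p\bigr)^{1/p}.
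\]
By Minkowski, Fubini and~\eqref{eq:lin}, the $L^p$ norm of the right side over the particles is at most $\Vm(\gamma^n+CnD^2\sqrt{p/J})$.

\emph{Step 3: Feedback.}
Under uniform actions, $w$ is independent of the random numbers used by the filter. The $L^p$ bound of Step~2 then holds conditionally on $w$, and hence unconditionally. Apply~\eqref{eq:cm} to the joint run of the environment and the particles.
\end{proof}

\subsection{Model Estimation Error}

Put $\bar\Delta(\theta)=\sup_\pi\Delta^\pi_{3n}(\theta)$.

\begin{lem}[From trajectory laws to values]\label{lem:model}
Let $w$ be a window of length $m<2n$ generated by the true model from $\lambda_\star$, under any policy. Then
\[
\E\|Q_\star(\Phi_w^\star\lambda_\star)-Q_\theta(\Phi_w^\theta\lambda_\theta)\|_\infty\le\Vm\bigl(\gamma^n+2\bar\Delta(\theta)\bigr).
\]
\end{lem}

\begin{proof}
Given $w$, take an action attaining the norm, and let $\chi(w)=\pm1$ be the sign of the difference there. Extend the policy by playing this action and then acting optimally for whichever model gives it the larger value. Run the extended policy in each model from that model's stationary law, and put $Y=\sum_{h<n}\gamma^hR_{m+h}$. The extension attains the larger value in its own model and cannot beat the smaller value in the other. So the norm is at most
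\[
\gamma^n\Vm+\chi(w)\bigl(\E_\star[Y\mid w]-\E_\theta[Y\mid w]\bigr).
\]
The variable $\chi(w)(Y-\E_\theta[Y\mid w])$ lies in $[-\Vm,\Vm]$, depends on at most $3n$ rounds, and has mean zero under $\theta$. Its true mean is therefore at most $2\Vm\bar\Delta(\theta)$.
\end{proof}

\begin{lem}[Maximum likelihood]\label{lem:mle}
If $t_k\le T$ and $\rho_k<1$, then $\E\bar\Delta(\bar\theta_k)\le C\eps\,\err{est}$.
\end{lem}

\begin{proof}
Put $B=3n+\lceil\eps^{-1}\log T\rceil$ and $\Delta=\Delta_{3n}^\unif$. By the definition of $\Gamma_{3n}$, it suffices to show $\E\Delta(\bar\theta_k)\le C\sqrt{B\beta_T}/\eta$. This is trivial if $\eta^2<B$, so assume $B\le\eta^2<t_k$. The data $H$ then begin with $u=\lfloor\eta^2/B\rfloor$ blocks of $B$ uniformly played rounds.

In any model and after any history, the last $3n$ rounds of a block have a law within $1/T$ of the stationary one, by coupling at a reset. If $p_\theta\le(1+1/T)q$, the conditional laws of a block under $\theta$ and $q$ are within $B/T$. Fix $x>0$, and call $q$ \emph{bad} if it brackets some $\theta$ with $\Delta(\theta)\ge x+(B+2)/T$. For bad $q$, after every history, the block laws under $q$ and $\theta^\star$ are at distance at least $x$. Their Hellinger affinity $\int\sqrt{q\,p_\star}$ is thus at most $\sqrt{1-x^2}\le e^{-x^2/2}$. In each remaining round the affinity is at most $1$. Successive conditioning gives
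\[
\E\sqrt{q(H)/p_\star(H)}\le e^{-ux^2/2}.
\]
The bracket $q$ of $\bar\theta_k$ satisfies $q(H)\ge e^{-1}p_{\bar\theta_k}(H)\ge e^{-1-\beta}p_\star(H)$. By Markov's inequality and a union bound over bad $q$,
\[
\Pr\bigl(\Delta(\bar\theta_k)\ge x+(B+2)/T\bigr)\le\gN\,e^{(1+\beta-ux^2)/2}.
\]
Integrate the minimum of this bound and $1$ over $x$. Since $u\ge\eta^2/(2B)$ and $(B+2)/T\le3\sqrt B/\eta$, the claim follows.
\end{proof}

\subsection{Proof of the Main Regret Bound (Theorem~\ref{thm:main})}

\begin{proof}
Fix an epoch with $\rho_k<1$. Condition on everything before its first action, including the hidden state $S_{t_k}$. This fixes $\theta=\bar\theta_k$. Let the frozen controller run forever; during the epoch this is the actual run. Let $b'_u$ be the true filter started from the point mass at $S_{t_k}$. The frozen controller ignores rewards, so $b'_u$ is the law of $S_u$ given the controller's information.

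\emph{Step 1: One window.}
Fix $u\ge t_k+2n$ and put $X_u=\|Q_\star(b'_u)-Q_\theta(b^J_u)\|_\infty\le\Vm$. Except with probability $(1-\eps)^n$, there is a first reset $\sigma$ in $(u-2n,u-n]$. Condition on $\sigma$ and on everything through the action $A_{\sigma-1}$. Then $S_\sigma\sim\nu$, and the window $w=(O_\sigma,\dots,O_u)$ has length in $[n,2n)$. Let $\mu$ be the prediction of $S_\sigma$ from $b'_{\sigma-1}$ under $\theta^\star$, and $\mu'$ the prediction from $b^J_{\sigma-1}$ under $\theta$. Then $X_u$ is at most the sum of the four distances between consecutive terms of
\[
Q_\star(\Phi_w^\star\mu),\qquad Q_\star(\Phi_w^\star\lambda_\star),\qquad
Q_\theta(\Phi_w^\theta\lambda_\theta),\qquad Q_\theta(\Phi_w^\theta\mu'),\qquad Q_\theta(b_u^J).
\]
Lemma~\ref{lem:pf} bounds the last distance. The first three are nonnegative functions of $w$. Since $\nu\le\lambda_\star/\eps$, we may compute their means with $S_\sigma\sim\lambda_\star$ and the same controller, at the cost of a factor $1/\eps$. Under that law:
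\begin{itemize}
\item the first has mean at most $\Vm F_n$, by Lemma~\ref{lem:forget} for $\theta^\star$;
\item the second has mean at most $\Vm(\gamma^n+2\bar\Delta(\theta))$, by Lemma~\ref{lem:model};
\item the third has mean at most $\Vm(\bar\Delta(\theta)+F_n)$, by changing the law of $w$ to that of model $\theta$ started from $\lambda_\theta$ and applying Lemma~\ref{lem:forget} for $\theta$.
\end{itemize}
Altogether,
\begin{equation}\label{eq:X}
\E X_u\le C\Vm\bigl(\err{tail}+\bar\Delta(\theta)/\eps+\err{pf}\bigr).
\end{equation}

\emph{Step 2: One action.}
Put $Y_u=\|\widehat Q-Q_{\theta,d}(b_u^J)\|_\infty$ and $c_d=\gamma^{d+1}\Xi_\theta/(1-\gamma)$. By Lemma~\ref{lem:struct}, every coordinate of $\widehat Q-Q_\star(b'_u)$ lies in $[-X_u-Y_u,\;X_u+Y_u+c_d]$. A greedy action loses at most the length of this interval. Hence $g_u=V_\star(b'_u)-Q_\star(b'_u,A_u)$ satisfies
\begin{equation}\label{eq:gap}
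\E g_u\le\rho_k\Vm+2\,\E X_u+2\,\E Y_u+c_d,
\end{equation}
and $\E Y_u\le C\Vm\err{mc}$ by Lemma~\ref{lem:mc}.

\emph{Step 3: Summation.}
Let $t\ge t_k+2n$ lie in the epoch. Telescoping the Bellman equation gives
\[
\E\bigl[V_\star(b'_t)-V_\star^{\pi_t}(b'_t)\bigr]=\sum_{h\ge0}\gamma^h\,\E g_{t+h}.
\]
Both value functions are $\Vm$-Lipschitz, so replacing $b'_t$ by $b_t$ costs at most $2\Vm F_n$, by Lemma~\ref{lem:forget}. Insert~\eqref{eq:X} and~\eqref{eq:gap}, and remove the conditioning using Lemma~\ref{lem:mle}.

The first $2n$ rounds of all epochs cost at most $Cn\Vm\log T$ in total. A round with $\rho_k=1$ costs at most $\rho_k\Vm$. Finally $\sum_{t\le T}\rho_{k(t)}\le\eta\sum_{t\le T}\sqrt{2/t}\le3\eta\sqrt T$. Summing over $t$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Both $\eta\sqrt T$ and $T\sqrt{\beta_T}/\eta$ are $\widetilde O(\beta_T^{1/4}T^{3/4})$. For (a), take $n=\lceil\zeta\log\min\{T,J\}\rceil$, so that $e^{-n/\zeta}\le1/T+1/J$. For (b), take $n=\lceil\zeta\min\{\alpha\log T,\alpha'\log J\}\rceil$. Then $e^{-n/\zeta}\le T^{-\alpha}+J^{-\alpha'}$, and~\eqref{eq:trivial} gives $\Gamma_{3n}T^{-1/4}\le\nA^3T^{-\alpha}$ and $D_{2n}^2J^{-1/2}\le G^4J^{-\alpha'}$.
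\end{proof}

\subsection{Case Studies}

For $\eps\le1/100$ we have $\log_2\frac1{1-\eps}\le\frac32\eps$. Hence $L=\lceil2\log_2x\rceil$ satisfies $(1-\eps)^L\ge(1-\eps)x^{-3\eps}$ for $x\ge2$.

\begin{proof}[Proof of Proposition~\ref{prop:lock}]
Let $L=\lceil2\log_2T\rceil$, $\Theta=\{0,1\}^L$, $\gS=\{0,\dots,L\}$, $\gA=\{0,1,\bot\}$ and $b_0=\nu=\delta_0$. There is one observation symbol. In state $i<L$, action $\theta_{i+1}$ leads to $i+1$ with probability $1-\eps$. All other transitions lead to $0$. The reward is $1$ in state $L$ and $0$ elsewhere. Playing $\bot$ and then $\theta^\star$ shows that, for every belief $b$,
\[
V_\star(b)\ge\gamma^{L+1}(1-\eps)^L\ge\tfrac12T^{-6\eps}.
\]

Draw $\theta^\star$ uniformly. Follow the algorithm until round $t$, and $\pi_t$ afterwards. A reward requires the preceding $L$ actions to spell $\theta^\star$. This remains true if $S_t$ is redrawn from $b_t$. Until $\theta^\star$ is first spelled, the actions agree with those of a run that receives only zero rewards, and that run is independent of $\theta^\star$. So the reward at round $t+h$ has mean at most $(t+h)2^{-L}$. Therefore
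\[
\E\sum_{t\le T}V_\star^{\pi_t}(b_t)\le T^{-2}\sum_{t\le T}\sum_{h\ge0}\gamma^h(t+h)\le2\eps^{-2}.
\]
The bound holds on average over $\theta^\star$, and hence for some $\theta^\star$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:word}]
A state $(x,i)$ consists of a word $x\in\{0,1\}^L$ and a position $i\in\{1,\dots,L\}$. It emits the bit $x_i$, flipped with probability $\eps$. Under $b_0=\nu$, the word is uniform and the position is $1$. For $i<L$ the chain moves to $(x,i+1)$ with probability $1-\eps$. Otherwise the next state is drawn from $\nu$. Actions affect only the reward, which is $\mathbf 1\{i=L,\ a=f(x)\}$ for a function $f:\{0,1\}^L\to\{0,1\}$ known to the agent. Thus $V_\star(b)-Q_\star(b,a)=\max_{a'}r(b,a')-r(b,a)$, and the expected regret of round $t$ is at least
\[
\E\max_ar(b_t,a)-\E R_t.
\]

Draw $f$ uniformly at random and fix $t>L$. The event $E$ that $S_t$ has position $L$ has probability at least $\eps(1-\eps)^L$. Given $E$, the last $L$ observations form a word $y$ that equals the true word $x$ with probability $(1-\eps)^L$. Considering the action $f(y)$ gives
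\[
\E\max_ar(b_t,a)\ge\tfrac12\Pr(E)\bigl(1+(1-\eps)^L\bigr).
\]

For each round and each particle index, draw in advance a uniform word, to be used if that particle is redrawn from $\nu$. Every particle at round $t$ carries one of the $JL$ words drawn for the last $L$ rounds. These words are independent of the true chain. Given $E$, they include $x$ with probability at most $JL2^{-L}\le L/J$.

The particles evolve independently of $f$. Moreover, the planner at round $t$ reads $f$ only at their words. Indeed, $Q^S_\star-r$ does not depend on $f$, and a word created inside the tree cannot reach position $L$ by depth $d<L$. So unless $x$ is among the $JL$ words, $f(x)$ is a fair bit independent of $A_t$. Hence $\E R_t\le\frac12\Pr(E)(1+L/J)$. For large $J$, the expected regret of round $t$ is therefore at least
\[
\tfrac\eps2(1-\eps)^L\bigl((1-\eps)^L-L/J\bigr)\ge\tfrac\eps4J^{-6\eps}.
\]
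Sum over $L<t\le T$, and fix an $f$ whose regret is at least the average.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rev}]
(i) The likelihood $p_\theta(w\mid s)$ depends on $s$ only through the first emission and the first transition. These vary by factors of at most $G$ and $\Lambda/\eps$.

(ii) The bound on $D_n$ is (i) with $\Lambda=|\gS|$. Since $K\ge1$, \eqref{eq:trivial} covers $n\le2$. Let $n\ge3$, fix $\theta$, and put $\Delta=\Delta_3^\unif(\theta)\le\Delta_n^\unif(\theta)$. We omit the index $\theta$ and write $Z^+$ for the left inverse. For a triple $y=(o,a,c)$ of observation, action and reward, define
\[
N_y(s',s)=P(s'\mid s,a)Z(o\mid s)\mathbf 1\{r(s,a)=c\},\qquad B_y=ZN_yZ^+,\qquad z=Z\lambda.
\]
The vector $B_{y_h}\cdots B_{y_1}z$ lists the joint probabilities of $y_1,\dots,y_h$ and the next observation, given the actions. Let $\pi(y_{1:h})$ be the product of the action probabilities. For every vector $x$, viewing $Z^+x$ as a signed initial law gives
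\begin{equation}\label{eq:op}
\sum_{y_{1:h}}\pi(y_{1:h})\,\|B_{y_h}\cdots B_{y_1}x\|_1\le K\|x\|_1.
\end{equation}
Replace the factors of $B_{y_n}\cdots B_{y_1}z$ by their true versions one at a time, from the right. Every true predicted state law, including $\lambda_\star$, is a mixture of the laws $P_\star(\cdot\mid s,a)$. So~\eqref{eq:op} gives
\[
2\Delta_n^\pi(\theta)\le2K\Delta+nK\max_{s,a}\sum_{y'}\|(B_{y'}-B_{y'}^\star)Z_\star P_\star(\cdot\mid s,a)\|_1.
\]
From $Z_\star^+Z_\star=I$ we get
\[
Z_\star P_\star(\cdot\mid s,a)=\sum_{o,c}\frac{Z_\star^+(s,o)}{\lambda_\star(s)}\,B^\star_{(o,a,c)}z^\star,
\]
with coefficients at most $K|\gS|/\eps$ in absolute value. Finally, write
\[
(B_{y'}-B^\star_{y'})B^\star_yz^\star=B_{y'}(B^\star_yz^\star-B_yz)+(B_{y'}B_yz-B^\star_{y'}B^\star_yz^\star).
\]
Summed over $y,y'$, the $\ell_1$ norms of the two terms are at most $2K\nA^2\Delta$, by~\eqref{eq:op}, and $2\nA^2\Delta$. Hence $\Delta_n^\pi(\theta)\le K\Delta+2nK^3\nA^2|\gS|\Delta/\eps$, which gives the claim.
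\end{proof}

\end{document}
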